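# Reaching Pareto Optimality in Asymmetric and Many-Player Prisoner's Dilemmas Using Conditional Joint Action Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional joint action learners (CJAL) that explore independently for $N$ rounds and then play greedily. Banerjee and Sen showed that two such learners reach mutual cooperation in a symmetric Prisoner's Dilemma with $R+S>2P$, assuming that exploration visits the four outcomes exactly equally often. We remove both the symmetry and this assumption. For every two-player Prisoner's Dilemma we find the sharp condition for cooperation and, under uniform exploration, the exact exponential rate of the failure probability. With Gaussian reward noise of any positive variance, the corresponding condition is sharp for any number of players in every dilemma where cooperation pays only if it is unanimous. This follows from a more general theorem on dilemmas in which smaller coalitions can profit. A four-player example shows that the condition alone does not guarantee Pareto optimality in arbitrary dilemmas.

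**Keywords:** Multiagent Learning, Prisoner's Dilemma, Algorithmic Collusion.

## Introduction

Learners who know nothing about each other's payoffs can settle on an outcome that all of them prefer to the Nash equilibrium. An early example is the conditional joint action learner (Banerjee & Sen 2005; 2007), which values each action by what the other players did when that action was used. The main theorem of (Banerjee & Sen 2005) says that random exploration followed by greedy play leads to cooperation in a symmetric Prisoner's Dilemma with $R+S>2P$. Its proof takes each outcome to occur exactly $N/4$ times during exploration. The agents then hold identical estimates and switch together. The probability of such a history tends to zero, however, and with unequal payoffs even this history does not synchronize the agents. The same paper leaves the case of $n$ players as future work.

Closely related learners have since been studied as a source of algorithmic collusion. Bandit algorithms can come to experiment in step when rewards are precise enough (Hansen, Misra, & Pai 2021). In the symmetric Prisoner's Dilemma, identical deterministic bandit learners always collude, and a class of randomized learners that become greedy collude with positive probability (Douglas, Provost, & Sundararajan 2026). For Q-learning, cooperation has been derived from a continuous-time approximation (Banchio & Mantegazza 2022) and from a two-phase approximation (Lambin 2024). In classes of symmetric two-player games, greedy Q-learners settle on a symmetric outcome (Xu & Zhao 2026), and from random initial values they earn more than the equilibrium payoff in expectation (Conjeaud 2026). Firms that explore and then optimize a fitted demand curve can reach supra-competitive prices in a fluid limit (Baek, Farias, & Wu 2026).

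We analyze the actual discrete process, without symmetry, and identify its outcome up to an exponentially small probability. For two players the result covers every Prisoner's Dilemma, with exact or noisy rewards. For $n$ players it covers a class of dilemmas that includes two-price Bertrand competition. To our knowledge, no earlier result shows that these learners cooperate with probability tending to one in asymmetric or many-player dilemmas.

Section 2 defines the games and the learner. Section 3 states and proves the theorems, section 4 works out examples, and section 5 lists what remains open.

## CJAL Learning Mechanism

### Prisoner's Dilemma

Each agent in $I=\{1,\dots,n\}$, $n\ge2$, either cooperates ($C$) or defects ($D$). We identify a joint action with its set $K$ of cooperators and write $u_i(K)$ for the payoff of agent $i$. Put $P_i=u_i(\emptyset)$ and $R_i=u_i(I)$.

**Definition 1:** *The game is a Prisoner's Dilemma if, for every agent $i$ and every set $K$ not containing $i$:*

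1. *$u_i(K\cup\{i\})<u_i(K)$;*
2. *$u_i(K\cup\{j\})>u_i(K)$ and $u_i(K\cup\{i,j\})\ge u_i(K\cup\{i\})$ for all $j\notin K\cup\{i\}$;*
3. *$R_i>P_i$.*

*It is a unanimity dilemma if also $u_i(K)<P_i$ whenever $i\in K\ne I$.*

For two players the game is

| | $C$ | $D$ |
|---|---|---|
| $C$ | $R_1,R_2$ | $S_1,T_2$ |
| $D$ | $T_1,S_2$ | $P_1,P_2$ |

with $T_i>R_i>P_i>S_i$, and it is always a unanimity dilemma. In a unanimity dilemma full cooperation is Pareto optimal among joint actions, because any other joint action gives some agent $i$ at most $P_i$.

### CJAL Learning

If $K_t$ is played in round $t$, agent $i$ receives the reward $u_i(K_t)+\xi_i(t)$. Rewards are *exact* if $\xi_i(t)=0$. They are *noisy* if the $\xi_i(t)$ are independent centered Gaussians with arbitrary variances $\sigma_i^2>0$.

Let $n_t(K)$ count the plays of $K$ in the first $t$ rounds, and let $n^i_t(A)$ count the uses of action $A$ by agent $i$. Let $Q^i_t(K)$ be the average reward that $i$ has received at $K$.

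**Definition 2:** *A CJAL agent values its action $A$ at*

$$E^i_t(A)=\sum_{K:\ i\text{ plays }A}Q^i_t(K)\,\frac{n_t(K)}{n^i_t(A)}.$$

With exact rewards this is the rule of Banerjee and Sen. With noisy rewards it is their joint action Q-learning rule with learning rate $1/n_t(K)$. In both cases $E^i_t(A)$ is the average reward earned from $A$, so our results also apply to greedy bandit learners who never observe each other. An untried action may be given any value.

## Dynamics of CJAL Learning

### Exploration Techniques

In each of the first $N$ rounds, agent $i$ cooperates independently with probability $p_i\in(0,1)$. Exploration is *uniform* if every $p_i=1/2$. In all later rounds, called *greedy*, each agent takes an action of highest value. Ties are broken by any rule that does not look into the future.

Let $\mu_i$ be the expected payoff of agent $i$ from cooperating in an exploration round. For two players, with $j$ denoting the opponent of $i$,

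$$\mu_i=p_jR_i+(1-p_j)S_i .$$

Under uniform exploration, $\mu_i>P_i$ therefore reads $R_i+S_i>2P_i$.

Play *converges to $K$* if $K$ is played in all sufficiently late rounds. An event holds *with overwhelming probability* if its probability is at least $1-e^{-\kappa N}$ for some $\kappa>0$ and all large $N$. Constants may depend on the game, the $p_i$ and the $\sigma_i$, but never on $N$.

### Analysis of CJAL Learning Dynamics

We first describe the difficulty informally. After exploration everybody defects, and the values of $D$ sink toward the $P_i$. Eventually one agent prefers $C$, but typically it gets there alone. Its attempt lowers its own value of $C$ and raises the others' values of $D$. Each agent can afford only $O(N)$ failed attempts, so the agents might take turns until all have given up. We must show that their attempts coincide before that happens.

**Theorem 1:** *Consider any two-player Prisoner's Dilemma with exact rewards.*

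*(a) If $\mu_1>P_1$ and $\mu_2>P_2$, play converges to $CC$ with overwhelming probability. If $\mu_i<P_i$ for some $i$, it converges to $DD$ with overwhelming probability.*

*(b) Under uniform exploration, if $R_i+S_i>2P_i$ for both agents, the probability of not converging to $CC$ is $q^{N+o(N)}$, where*

$$q=\frac12+\frac{1}{4\,\theta^{\theta}(1-\theta)^{1-\theta}},\qquad \theta=\max_i\frac{P_i-S_i}{R_i-S_i}<\frac12. \tag{1}$$

*(c) Under uniform exploration, if the game is symmetric with $R+S=2P$ and both agents break ties toward the same fixed action, the probability of converging to $CC$ tends to $1/3$.*

For $n$ players, let $H=\{i:\mu_i>P_i\}$. Call a nonempty set $K\subseteq H$ *winning* if $u_i(K)>\mu_i$ for all $i\in K$, and *losing* if $u_i(K)<P_i$ for all $i\in K$.

**Theorem 2:** *Consider an $n$-player Prisoner's Dilemma with noisy rewards. Suppose that $\mu_i\ne P_i$ for all $i$ and that every nonempty subset of $H$ is winning or losing.*

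*(a) If $H$ is winning, then with overwhelming probability play converges to a winning set. There every agent $i\in I$ has payoff strictly above $P_i$.*

*(b) Otherwise, with overwhelming probability play converges to universal defection.*

**Corollary:** *Consider a unanimity dilemma with any number of players, noisy rewards, and $\mu_i\neq P_i$ for all $i$. With overwhelming probability, play converges to Pareto optimal full cooperation if $\mu_i>P_i$ for every $i$, and to the Nash equilibrium otherwise. The first case holds whenever all the $p_i$ are close enough to $1$.*

Subtracting a constant from an agent's payoffs does not affect its choices. We therefore take $P_i=0$ in all proofs.

### Proof of Theorem 1

Put $s_i=-S_i>0$ and $\rho_i=R_i/s_i$. Let $a$ count the plays of $CC$, let $d$ count those of $DD$, and let $b_i$ count the rounds in which $i$ alone cooperated. Then

$$E^i(C)=\frac{aR_i-b_is_i}{a+b_i},\qquad E^i(D)=\frac{b_jT_i}{b_j+d}.$$

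Suppose that $b_1,b_2\ge1$. A greedy round of $CC$ strictly raises both values of $C$ and leaves those of $D$ unchanged, so $CC$ is then played forever. Until this happens, $a$ is constant. For $x\in(0,\rho_1)\times(0,\rho_2)$ define

$$v_i(x_i)=\frac{R_i-s_ix_i}{1+x_i},\qquad F_i(x)=x_j\left(\frac{T_i}{v_i(x_i)}-1\right).$$

When $b/a=(b_1/a,b_2/a)$ lies in this rectangle, we have $E^i(C)=v_i(b_i/a)>0$, and

$$E^i(C)-E^i(D)\ \text{ has the same sign as }\ d-aF_i(b/a). \tag{2}$$

**Lemma 1:** *Let $a,b_1^0,b_2^0$ be the counts after exploration. Suppose there are integers $B_i$ with $1\le b_i^0\le B_i<a\rho_i$ such that:*

*(i) for $i=1,2$, $F_i(b/a)>F_j(b/a)$ at all integer points with $b_i=B_i$ and $b_j^0\le b_j<B_j$;*

*(ii) at $b=B$ both agents choose the same action, whatever the integer $d$.*

*Then play converges to $CC$.*

**Proof:** Suppose that no greedy round is $CC$. The count $b_i$ grows only when $i$ cooperates alone, which by (2) requires $aF_i\le d\le aF_j$. By (i) and (ii), this move cannot occur when $b_i=B_i$ and $b_j\le B_j$. Hence $b_1\le B_1$ and $b_2\le B_2$ forever. So $b$ is eventually constant and all late rounds are $DD$. Then $d\to\infty$, and (2) forces both agents to cooperate, a contradiction. ∎

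The next lemma is deterministic. It applies to any initial history, however it was generated.

**Lemma 2:** *For every $\delta>0$ there is an $a_0$ such that greedy play converges to $CC$ from every history with $a\ge a_0$ and $\delta\le b_i^0/a\le\rho_i-\delta$ for $i=1,2$.*

**Proof:** We may assume $2\delta\le\min_i\rho_i$. We construct the point $B$ of Lemma 1.

*Step 1: the curve on which both agents are indifferent.* Consider the equations

$$v_i(x_i)=\frac{T_ix_jw}{1+x_jw},\qquad i=1,2.$$

At $w=0$ they have the solution $x=(\rho_1,\rho_2)$. There the Jacobian in $x$ is diagonal, with entries $v_i'(\rho_i)\ne0$. The implicit function theorem gives an analytic solution $x(w)$ near $w=0$. On some interval $0<w<w_0$ it satisfies

$$0<x_i(w)<\rho_i,\qquad F_1(x(w))=F_2(x(w))=1/w.$$

Let $\gamma(w)=(x_1(w),x_2(w),1/w)$. We claim that for $k\in\mathbb Z^3$,

$$k\cdot\gamma\text{ is constant}\quad\Longrightarrow\quad k_3=0\ \text{ and }\ k\cdot\gamma\equiv0. \tag{3}$$

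Letting $w\to0$ gives $k_3=0$. Neither $x_i(w)$ is constant. So if $k\ne0$, both $k_1$ and $k_2$ are nonzero, and the relation reads $x_2=\varphi(x_1)$ for an invertible affine map with $\varphi(\rho_1)=\rho_2$. Dividing $F_1=F_2$ by $x_1x_2$ gives $G_1(x_1)=G_2(x_2)$, where

$$G_i(y)=\frac{T_i-R_i+(T_i+s_i)y}{y\,(R_i-s_iy)}.$$

Thus $G_1=G_2\circ\varphi$ as rational functions. Since $T_i>R_i$, the poles of $G_i$ are exactly $0$ and $\rho_i$. So $\varphi$ maps $\{0,\rho_1\}$ onto $\{0,\rho_2\}$, which forces $\varphi(0)=0$. This proves (3).

*Step 2: a lattice point near the curve.* If $x_j=\delta$ and $x_i\uparrow\rho_i$, then $F_i\to\infty$ while $F_j$ stays bounded. Hence we can fix $\eta\in(0,\delta)$ such that, for $i=1,2$,

$$F_i(x)-F_j(x)\ge\rho_j\quad\text{when } x_j=\delta \text{ and } \rho_i-\eta<x_i<\rho_i. \tag{4}$$

Fix a compact interval $J\subset(0,w_0)$ of positive length on which $x_i(w)>\rho_i-\eta$ for both $i$. Let $w$ be uniform on $J$, and consider the law of $a\gamma(w)$ in the torus $\mathbb R^3/\mathbb Z^3$.

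Its Fourier coefficient at $k$ equals $1$ if $k$ belongs to the group $Z_0=\{k\in\mathbb Z^3:k\cdot\gamma\equiv0\}$. For any other $k$, the function $k\cdot\gamma$ is analytic and, by (3), nonconstant. So $k\cdot\gamma(w)$ has a density, and the coefficient tends to $0$ as $a\to\infty$ by the Riemann–Lebesgue lemma. The law therefore converges weakly to Haar measure on the subgroup

$$\{y\in\mathbb R^3/\mathbb Z^3: k\cdot y\in\mathbb Z\text{ for all }k\in Z_0\}.$$

This is the classical Fourier method for dilated sets; compare (Randol 1984). By (3), the subgroup contains $(0,0,\frac12)$, and Haar measure gives positive mass to every neighborhood of that point.

Consequently, for each $\zeta>0$ and every sufficiently large $a$, there are $w\in J$ and integers $B_1,B_2,m$ such that $a\gamma(w)$ is within $\zeta$ of $(B_1,B_2,m+\frac12)$. The $F_i$ are Lipschitz near the compact arc $x(J)$. For a small fixed $\zeta$ and all large $a$ we thus obtain

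$$m<aF_i(B/a)<m+1,\qquad \rho_i-\eta<B_i/a<\rho_i\qquad(i=1,2). \tag{5}$$

In particular $b_i^0<B_i$. By (2), at $b=B$ both agents defect if $d\le m$ and both cooperate if $d\ge m+1$. This is condition (ii).

*Step 3: condition (i).* Fix $x_i=B_i/a$, and let $f(y)$ be $F_i-F_j$ as a function of $x_j=y\in[\delta,B_j/a]$. It is concave, because $F_i$ is linear in $y$ and $1/v_j$ is convex. By (4) and (5), $f(\delta)\ge\rho_j$ and $f(B_j/a)>-1/a$. A point $y\le(B_j-1)/a$ of the interval is a convex combination of the endpoints with weight $\lambda\ge1/(a\rho_j)$ on $\delta$. Therefore

$$f(y)\ge\lambda\rho_j-\frac{1-\lambda}{a}>0.$$

This is condition (i), and Lemma 1 applies. ∎

**Proof of part (a):** The inequality $\mu_i>0$ is equivalent to $(1-p_j)/p_j<\rho_i$. By Hoeffding's inequality, with overwhelming probability $a/N$ and $b_i^0/a$ lie in any prescribed neighborhoods of $p_1p_2$ and $(1-p_j)/p_j$. Lemma 2 now gives the first claim.

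For the second, suppose that all actions have been tried and $b_i^0>\rho_ia$. Then $E^i(C)<0$, whereas $E^i(D)\ge0$ always, so agent $i$ never cooperates again. Agent $j$ receives $-s_j$ whenever it cooperates, and so can do this only finitely often. Play converges to $DD$. If $\mu_i<0$, this situation has overwhelming probability.

**Proof of part (b):** Let $X_1,X_2,\dots$ be bounded and i.i.d., with negative mean and $\Pr(X_1>0)>0$. Cramér's theorem (Dembo & Zeitouni 1998) gives

$$\Pr(X_1+\dots+X_N>0)=\Big(\min_{\lambda\ge0}\mathbb E e^{\lambda X_1}\Big)^{N+o(N)}.$$

For $\rho>1$ it follows that $\Pr(b_i^0>\rho a)=q(\rho)^{N+o(N)}$, where

$$q(\rho)=\min_{\lambda\ge0}\left(\tfrac12+\tfrac14e^{\lambda}+\tfrac14e^{-\lambda\rho}\right).$$

The minimum is attained at $e^{\lambda(1+\rho)}=\rho$, and it equals the expression (1) with $\theta=1/(1+\rho)$. The function $q(\rho)$ is continuous, decreasing and greater than $3/4$. Thus $q=\max_i q(\rho_i)$.

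Some action is left untried with probability at most $4\cdot2^{-N}$. The argument for (a) therefore bounds the failure probability below by $q^{N+o(N)}$.

Conversely, fix a small $\delta>0$. For large $N$, Lemma 2 shows that failure requires either $\min(a,b_1^0,b_2^0)<\delta N$ or $b_i^0>(\rho_i-\delta)a$ for some $i$. Each count is binomial with parameter $1/4$, so the first event has probability at most $3(3/4+o_\delta(1))^N$, where $o_\delta(1)\to0$ as $\delta\to0$. The second has probability $\max_iq(\rho_i-\delta)^{N+o(N)}$. Letting $\delta\to0$ gives the matching upper bound.

**Proof of part (c):** Here $\rho_1=\rho_2=1$, and direct calculation gives

$$F_i(x)-F_j(x)=(x_i-x_j)\left[1+\frac{T\,(x_1+x_2+x_1x_2-1)}{R\,(1-x_1)(1-x_2)}\right].$$

If $1\le b_1^0,b_2^0<a$, apply Lemma 1 with $B_1=B_2=a-1$. Condition (i) holds because $x_i>x_j$ and $x_1+x_2\ge1$ at the points in question. Condition (ii) holds by symmetry. If instead some $b_i^0>a$ and all actions have been tried, play converges to $DD$ as in (a).

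The counts $a,b_1^0,b_2^0$ are exchangeable. With probability tending to one they are positive and distinct. So the probability that $a$ is the largest tends to $1/3$. ∎

### Proof of Theorem 2

Let $U=\max_{i,K}|u_i(K)|$, and let $2\alpha$ be the smallest probability of a joint action in an exploration round. Fix $g>0$ such that $|\mu_i|\ge4g$ for all $i$ and

- $u_i(K)\ge g$ if $i\notin K\ne\emptyset$;
- $u_i(K)\le-4g$ if $K$ is losing and $i\in K$;
- $u_i(K)\ge\mu_i+4g$ if $K$ is winning and $i\in K$.

Write $c_i=n_t^i(C)$ and $d_i=n_t^i(D)$. A *winning round* is a greedy round in which a winning set is played.

Actions are chosen before the noise is drawn. Hence the noise terms that an agent receives in its successive uses of one action form an i.i.d. Gaussian sequence, which we extend independently if it is finite. Let $\mathcal G$ be the event that:

- every joint action occurs at least $\alpha N$ times during exploration;
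- $|E^i_N(C)-\mu_i|\le g$ for all $i$;
- in each of the $2n$ noise sequences, the sum of the first $k$ terms has absolute value at most $gk$ for all $k\ge\alpha N$.

By Hoeffding's inequality and Gaussian tail bounds, $\mathcal G$ has overwhelming probability. On $\mathcal G$ the following facts hold for $t\ge N$.

**(F1)** All values have absolute value at most $U+g$, and $E^i_t(D)\ge-g$.

**(F2)** Only members of $H$ cooperate in greedy rounds, since the others value $C$ at no more than $-3g$.

**(F3)** $\min\{E^i_t(C),E^i_t(D)\}\le\mu_i+g$. Indeed, greedy play leaves the smaller value unchanged, so the minimum cannot increase. This monotonicity is familiar for greedy learners (Sarin & Vahid 1999; Conjeaud 2026).

**(F4)** As long as there have been at most $N$ winning rounds, at most $LN$ rounds have contained a cooperator, where $L=n(U/g+5)$.

To check (F4), suppose that $i$ is about to cooperate in a greedy round. At most $2N$ of its earlier uses of $C$ were in exploration or winning rounds, and the others had payoff at most $-4g$. By (F1),

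$$-gc_i\le c_iE^i(C)\le-4gc_i+2N(U+4g)+gc_i .$$

So $c_i\le(U/g+4)N$ before the round. Adding that round and summing over agents gives (F4).

If $H$ is empty or losing, then by Definition 1 it has no winning subset. Part (b) follows from (F4). From now on, $H$ is winning.

**Lemma 3:** *There are constants $M'$ and $\nu>0$ such that, with overwhelming probability, at least $\nu N$ winning rounds occur by round $M'N+1$.*

**Proof:** We will choose integers $M'>M\ge2L$. Write $\tau=t/N$.

*Step 1: the size of the values.* Let $\mathcal G'$ be the part of $\mathcal G$ on which two further bounds hold. The first $M'N$ partial sums of each noise sequence for $D$ are at most $\alpha gN/2$ in absolute value, and the first $M'N$ terms of each sequence for $C$ are at most $\sqrt N$ in absolute value. For any fixed $M'$, this event has overwhelming probability. We will take $\nu\le1$, so it suffices to study the event

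$$\mathcal B=\mathcal G'\cap\{\text{at most }N\text{ winning rounds occur by round }M'N+1\}.$$

On $\mathcal B$, for $N\le t\le M'N$, an agent's total reward from $D$ lies between $\alpha gN/2$ and $(UL+g)N$. The lower bound comes from exploration and the upper bound from (F4). In particular $E^i_t(D)\ge\alpha g/(2\tau)$.

Let $i\in H$. If $i$ has not cooperated since exploration, then $E^i_t(C)\ge3g$. Otherwise, just before its latest use of $C$, its value of $C$ was at least its value of $D$, and hence at least $\alpha g/(2\tau)$. That use changed the value by at most $(2U+g+\sqrt N)/(\alpha N)$, which tends to $0$. Thus for large $N$, on $\mathcal B$, for $MN\le t\le M'N$ and all $i\in H$,

$$\begin{gathered}\alpha N\le c_i\le LN,\qquad t/2\le d_i\le t,\\[2pt] \frac{\alpha g}{4\tau}\le E^i_t(C)\le U+g,\qquad E^i_t(D)\le\frac{2(UL+g)}{\tau}.\end{gathered} \tag{6}$$

Let $\mathcal F_t$ be generated by the first $t$ rounds and the next joint action $K=K_{t+1}$. Call $t$ *regular* if $MN\le t<M'N$, the bounds (6) hold, and $K\subseteq H$. Regularity is $\mathcal F_t$-measurable. On $\mathcal B$, every $t$ in this range is regular.

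*Step 2: the drift of the gaps.* Define $W(t)\in\mathbb R^H$ by

$$W_i(t)=d_i\,\big(E^i_t(D)-E^i_t(C)\big).$$

Then $W_i\le0$ for $i\in K$ and $W_i\ge0$ for $i\notin K$. If $y_i$ is the next reward of agent $i$, the increment $\Delta=W(t+1)-W(t)$ is exactly

$$\Delta_i=\begin{cases}y_i-E^i_t(C),& i\notin K,\\[4pt] \dfrac{d_i}{c_i+1}\,\big(E^i_t(C)-y_i\big),& i\in K.\end{cases}$$

Given $\mathcal F_t$, the $\Delta_i$ are independent Gaussians. Denote their means by $h_i$. At regular times $\tau/(2L+2)\le d_i/(c_i+1)\le\tau/\alpha$. So for fixed $M'$ the means are bounded, and the variances are bounded above and away from zero.

Moreover, (6) gives a constant $\Lambda\ge1$, independent of $M$ and $M'$, such that at regular times

$$\begin{aligned}&K=\emptyset:&&-\Lambda/\tau\le h_i\le-1/(\Lambda\tau)\ \text{ for all } i\in H;\\ &K\text{ losing}:&&\tau/\Lambda\le h_i\le\Lambda\tau\ \text{ for } i\in K,\qquad |h_i|\le\Lambda\ \text{ for } i\in H\setminus K.\end{aligned} \tag{7}$$

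The first line uses $h_i=-E^i_t(C)$ and $E^i_t(C)\le E^i_t(D)$. The second uses $4g\le E^i_t(C)-u_i(K)\le2U+g$ for $i\in K$.

*Step 3: a norm that tends to decrease.* As in the theory of random walks in orthants (Fayolle, Malyshev, & Menshikov 1995), we use the square root of a quadratic form as a Lyapunov function. Put $\omega=1/(2n\Lambda^2)$ and

$$\langle x,y\rangle=\sum_ix_iy_i-\omega\Big(\sum_ix_i\Big)\Big(\sum_iy_i\Big),\qquad\|x\|^2=\langle x,x\rangle .$$

Since $\omega n\le1/2$, we have $\frac12\sum x_i^2\le\|x\|^2\le\sum x_i^2$. Fix $M\ge\max(2L,8n\Lambda^4)$. Let $W^+$ and $W^-$ be the sums of the positive and negative parts of the coordinates of $W$, so that $\|W\|\le W^++W^-$.

Let $t$ be regular. If $K=\emptyset$, then $W^-=0$, and (7) gives

$$\langle W,h\rangle\le-\frac{W^+}{\Lambda\tau}+\frac{\omega n\Lambda W^+}{\tau}=-\frac{W^+}{2\Lambda\tau}.$$

If $K$ is losing, then $\tau/(2\Lambda)\le\sum_ih_i\le n\Lambda\tau$ and $\omega\tau/(2\Lambda)\ge2\Lambda$. Hence

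$$\langle W,h\rangle\le\Lambda W^+-\frac{\tau}{\Lambda}W^--\frac{\omega\tau}{2\Lambda}W^++\omega n\Lambda\tau W^-\le-\Lambda W^+-\frac{\tau}{2\Lambda}W^-.$$

In both cases $\langle W,h\rangle\le-\|W\|/(2\Lambda\tau)$. For $W\ne0$ we also have

$$\|W+\Delta\|\le\|W\|+\frac{\langle W,\Delta\rangle}{\|W\|}+\frac{\|\Delta\|^2}{2\|W\|}.$$

Now fix $M'$ so large that

$$\frac{\log(M'/M)}{4\Lambda}\ge2n(U+g)M+2. \tag{8}$$

The conditional second moment of $\|\Delta\|$ is bounded at regular times. So there is a constant $\Gamma_0$ such that the conditional mean increment of $\|W\|$ is at most $-1/(4\Lambda\tau)$ at every regular time with $K$ not winning and $\|W\|\ge\Gamma_0$. Call the other regular times *exceptional*. For a constant $\Gamma_1\ge1$, at every regular time,

$$\mathbb E\big[\|W(t+1)\|-\|W(t)\|\ \big|\ \mathcal F_t\big]\le-\frac{N}{4\Lambda t}+\Gamma_1\mathbf 1\{t\text{ is exceptional}\}. \tag{9}$$

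*Step 4: counting winning rounds.* We use two standard facts (Wainwright 2019, chapter 2). A $\beta$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{z(f-\mathbb Ef)}\le e^{z^2\beta^2/2}$ for all real $z$. A sum of $m$ martingale differences that conditionally satisfy this bound exceeds $x>0$ with probability at most $e^{-x^2/(2m\beta^2)}$.

Apply these facts to the conditionally centered increments of $\|W\|$, multiplied by the indicator that $t$ is regular. With overwhelming probability their sum is at most $N$. On $\mathcal B$, (F1) gives $\|W(MN)\|\le2n(U+g)MN$. Let $X$ be the number of exceptional times. Summing (9) and using (8), we get on $\mathcal B$, outside an event of exponentially small probability,

$$0\le\|W(M'N)\|\le-2N+\Gamma_1X+N.$$

So $X\ge N/\Gamma_1$.

Call an exceptional time $t$ *successful* if $K_{t+1}$ is winning or every coordinate of $W(t+1)$ is negative. If $K_{t+1}$ is not winning, then $\|W(t)\|<\Gamma_0$. The bounds on the Gaussian increments therefore give a conditional probability of success of at least some constant $\pi_0\in(0,1]$. By the Azuma–Hoeffding inequality, with overwhelming probability there are at least $\pi_0X-\pi_0N/(2\Gamma_1)$ successful times.

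By (F2), a successful time $t$ makes round $t+1$ or round $t+2$ winning. Each winning round accounts for at most two successful times. The lemma follows with $\nu=\pi_0/(4\Gamma_1)$. ∎

**Proof of part (a):** Start a *trial* at the first winning round. Whenever a trial ends, start another at the next winning round. A trial starting in round $t+1$ has length

$$\ell=\min\{k\ge1:\ \xi_i(t+1)+\dots+\xi_i(t+k)\le-3gk\text{ for some }i\in I\},$$

with $\ell=\infty$ if there is no such $k$. The conditional law of $\ell$ does not depend on the past.

Independent random walks with positive drift all stay positive with positive probability, so $\Pr(\ell=\infty)>0$. Also $\Pr(\ell=k)$ decays exponentially in $k$. Hence $\chi=\mathbb E[e^{\lambda\ell};\ell<\infty]<1$ for some $\lambda>0$. If $Y$ is the total length of the finite trials, summing over their number gives

$$\mathbb Ee^{\lambda Y}\le\sum_{m\ge0}\chi^m=\frac1{1-\chi}.$$

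So $Y<\nu N$ with overwhelming probability. Every winning round belongs to a trial. By Lemma 3, with overwhelming probability an infinite trial therefore starts by round $M'N+1$.

Let $K$ be the winning set that starts this trial, and work on $\mathcal G$. For $i\in K$, the quantity $c_i(E^i(C)-E^i(D))$ is nonnegative at the start, and $E^i(D)\le\mu_i+g$ by (F3). While all members of $K$ cooperate, $E^i(D)$ is unchanged. By Definition 1, each such round adds at least

$$u_i(K)+\xi_i-E^i(D)\ge3g+\xi_i$$

to that quantity, whatever the other agents do. Since the trial is infinite, the quantity is strictly positive after each round. By induction, all members of $K$ cooperate forever.

Every set played afterwards contains $K$ and lies in $H$. It cannot be losing, so it is winning. If an agent $j$ cooperates infinitely often, then $\liminf_tE^j_t(C)\ge\mu_j+3g$. By (F3), $C$ is eventually its strictly better action. Thus every agent's action is eventually constant, and play converges to a winning set. Its members receive more than $\mu_i>0$, and the other agents receive at least $g$. ∎

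**Proof of the Corollary:** In a unanimity dilemma, every nonempty subset of $H$ other than $I$ is losing. If $H=I$, then $I$ is winning, because $\mu_i$ is an average of $R_i$ and of payoffs below $P_i$, all with positive weights. So Theorem 2(a) applies when $H=I$, and Theorem 2(b) applies otherwise. Finally, $\mu_i\to R_i>P_i$ as all the $p_j$ tend to $1$. ∎

## Examples

The following conclusions are derived from the theorems and involve no simulation.

**The payoffs of Banerjee and Sen.** Let $T=5$, $R=3$ and $S=0$, with exact rewards and uniform exploration. For $P=1$ we have $\theta=1/3$, and cooperation fails with probability $q^{N+o(N)}$, where $q\approx0.9725$. For $P=3/2$, with ties broken toward $D$, the probability of cooperation tends to $1/3$. For $P=2$ the agents end up defecting, as in their experiment. Exploring with $p_1,p_2>2/3$ restores cooperation even in this case.

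**Three firms.** Each firm charges a high price ($C$) or a low price ($D$). If all charge the high price, each earns $5$. Otherwise the low-price firms share $6$ equally and the others earn nothing. This is a unanimity dilemma with $P_i=2$. A common exploration probability $p$ gives $\mu_i=5p^2$. At every positive noise level, the firms settle on the high price with overwhelming probability if $p>\sqrt{2/5}$, and on the low price if $p<\sqrt{2/5}$.

**General symmetric dilemmas.** Let a cooperator earn $r_k$ when $k$ agents cooperate, and suppose that no $r_k$ equals $P$. As a common $p$ runs from $0$ to $1$, the value $\mu$ moves continuously from $r_1<P$ to $r_n>P$. So on some interval of $p$ we have $P<\mu<\min\{r_k:r_k>P\}$. For these $p$ and noisy rewards, Theorem 2(a) applies, and the limit is strictly better than the Nash equilibrium for every agent.

**A Pareto dominated limit with four players.** In an arbitrary dilemma, the conditions $\mu_i>P_i$ do not suffice for Pareto optimality. Split four agents into the pairs $\{1,2\}$ and $\{3,4\}$. An agent gains $3$ if its partner cooperates, and $1$ for each cooperator in the other pair. Cooperating costs $1$ for agents 1 and 2, and $k$ for agents 3 and 4. Take noisy rewards and uniform exploration, so that $P_i=0$, $\mu_1=\mu_2=3/2$ and $\mu_3=\mu_4=5/2-k$.

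First let $k=3$. Then $H=\{1,2\}$ is winning and its singletons are losing. By the proof of Theorem 2, with overwhelming probability agents 3 and 4 defect in all greedy rounds, and $\{1,2\}$ is played from round $M'N+1$ on. The average payoff of agents 3 and 4 from $D$, without noise, is then at least $e_0=\alpha/(M'+1)$ at all times $t\ge N$. So with overwhelming probability their values of $D$ never fall below $3e_0/4$.

Now lower $k$ to $5/2-e_0/4$, keeping the same exploration and noise. This changes only the values of $C$ held by agents 3 and 4. With overwhelming probability these are at most $e_0/2$, so play is unchanged. Every agent now has $\mu_i>P_i$. Yet the limit pays $(2,2,2,2)$, while full cooperation pays $(4,4,5-k,5-k)$, which is strictly better for everyone.

## Conclusion and Future Work

CJAL agents need neither equal payoffs nor synchronized estimates to reach cooperation. In two-player dilemmas, and in unanimity dilemmas of any size with noisy rewards, the outcome is decided by whether each agent's payoff from cooperating during exploration exceeds its equilibrium payoff.

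Several questions remain open. For $n\ge3$ our proof needs noise, and we do not know whether Theorem 2 holds with exact rewards. That theorem also leaves out games in which some subset of $H$ is neither winning nor losing. Its constants deteriorate as the number of players grows or the noise vanishes, and we have not determined how much exploration is really needed. Finally, games with more than two actions per player are not treated here.
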